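# Minimaxity of Metropolis–Hastings estimates under half-Cauchy type priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maruyama and Matsuda (2023) showed that certain U-shaped priors on the shrinkage coefficient give minimax Bayes estimators of a $p$-variate normal mean. They computed these estimators with an independence Metropolis–Hastings sampler. We ask when the output of such a sampler is itself minimax. With a fixed number of steps it never is. Suppose that the proposal and the starting point do not depend on the data $y$, and that the run length is non-decreasing in $w=\|y\|^2/2$, does not depend on the chain, and has mean $n(w)$. We prove that minimaxity requires
$$\int_1^\infty \frac{dw}{w\,n(w)}<\infty,$$
whatever the proposal and the burn-in. This test is sharp whenever the exact Bayes estimator has risk below $p$ and the prior satisfies a tail condition: every non-decreasing budget that passes the test is met, for large $w$, by a minimax sampler with a randomly rounded run length. Under the half-Cauchy prior with $p\ge7$, order $\|y\|$ steps are necessary and sufficient for the sampler of Maruyama and Matsuda. Another proposal needs only order $\log\|y\|(\log\log\|y\|)^{1+\epsilon}$ steps, and no proposal achieves $\epsilon=0$.

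**MSC:** Primary 62C20; secondary 65C05.

**Keywords:** minimaxity, shrinkage, half-Cauchy prior, independence sampler.

## 1. Introduction

Let $p\ge3$, and take the hierarchical model
$$
y\mid\beta\sim N_p(\beta,I_p),\qquad \beta\mid\kappa\sim N_p\Big(0,\frac{1-\kappa}{\kappa}I_p\Big),\qquad \pi(\kappa)=\kappa^{a-1}(1-\kappa)^{b-1}h(\kappa),
$$
where $0<\kappa<1$. With $w=\|y\|^2/2$, the posterior density of $\kappa$ is
$$
\pi_w(\kappa)=\frac{\kappa^{p/2}e^{-w\kappa}\pi(\kappa)}{m(w)},\qquad m(w)=\int_0^1\kappa^{p/2}e^{-w\kappa}\pi(\kappa)\,d\kappa .
$$
If $g(w)$ is its mean, the (generalized) Bayes estimator of $\beta$ is $\{1-g(w)\}y$. Denote its quadratic risk by $R_\pi(\beta)$. An estimator, randomized or not, is minimax exactly when its risk never exceeds $p$.

Strawderman (1971) and Fourdrinier, Strawderman and Wells (1998) gave conditions for $R_\pi\le p$ when $b\ge1$. The U-shaped case $b<1$ was treated by Maruyama (1998) for $h\equiv1$, and by Maruyama and Matsuda (2023) for general $h$. Maruyama and Matsuda (2024) then covered, for $p\ge7$, the half-Cauchy prior $a=b=1/2$, $h\equiv1$, recommended by Polson and Scott (2012).

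All these results concern the exact posterior mean. Maruyama and Matsuda (2023) compute it by an algorithm of the following kind. Let $\psi$ be a positive, finite probability density on $(0,1)$, with law $Q$, and put $W=\pi_w/\psi$. Draw independent proposals $\xi_t\sim Q$ and independent uniform variables $U_t$. Starting from $\kappa_0$, set
$$
\kappa_t=\begin{cases}\xi_t&\text{if }U_t\le W(\xi_t)/W(\kappa_{t-1}),\\ \kappa_{t-1}&\text{otherwise.}\end{cases}\tag{1.1}
$$
With burn-in $B$ and run length $N$, the Rao–Blackwellized output is
$$
\hat\beta=(1-\hat\kappa)y,\qquad \hat\kappa=\frac1{N-B+1}\sum_{t=B}^N\kappa_t .\tag{1.2}
$$
Their choice is $\kappa_0=1/2$ and $Q=\mathrm{Beta}(\max(a,1/2),1/2)$. Let $R(\beta)$ be the risk of (1.2), averaged over both the data and the simulation.

How far does their minimaxity theorem extend to (1.2)? It fails for every fixed $N$. Indeed $\hat\kappa\ge Z=\min(\kappa_0,\xi_1,\dots,\xi_N)$ and $\hat\beta-\beta=(1-\hat\kappa)(y-\beta)-\hat\kappa\beta$, so
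$$R(\beta)^{1/2}\ge (EZ^2)^{1/2}\|\beta\|-p^{1/2}.$$
The run length must therefore grow with $w$. We determine how fast, under the following assumptions.

**A.1** [prior] $q=p/2+a>0$ and $b>0$. The function $h$ is positive and continuous on $(0,1]$, and slowly varying at $0$.

**A.2** [sampler] Neither $\psi$ nor $\kappa_0\in(0,1)$ depends on $y$. The integer-valued functions $0\le B(\cdot)\le N(\cdot)$ of $w$ may be random, but are independent of $y$ and of $(\xi_t,U_t)_{t\ge1}$. The function $N\ge1$ is non-decreasing, and $n(w)=EN(w)$ is finite.

For positive results on minimaxity we also need the following.

**A.3** [exact estimator] $a<p/2-2$, and $R_\pi(\beta)<p$ for all $\beta$.

Under A.1 and A.2, we show that minimaxity forces $\int_1^\infty dw/\{w\,n(w)\}<\infty$. If A.3 holds as well, this is the only restriction on the growth of $n$. Our sufficient conditions contain a constant factor that we do not evaluate. Stopping rules that inspect the chain are outside A.2.

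We know of no earlier work on the minimaxity of (1.2). For a fixed target, the convergence of (1.1) is well understood (Liu, 1996; Mengersen and Tweedie, 1996; Smith and Tierney, 1996; Wang, 2022), as is the sample size for importance sampling (Chatterjee and Diaconis, 2018). Such convergence results do not give our lower bound, because an estimator can be minimax while far from the posterior mean, as $y$ itself is. In the other direction, $\kappa$ is of order $1/w$, so a direct use of the total variation bound $(1-1/\sup W)^t$ loses a factor $\log w$ in the run length.

Section 2 collects properties of the posterior and of the chain, including a comparison with importance sampling and a bound on the derivative of $E\kappa_t$ in $w$. Section 3 proves the necessary and the sufficient conditions. Section 4 applies them to beta and log-adjusted proposals, and discusses proposals that depend on the data.

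## 2. Properties of the posterior and the sampler

Throughout, A.1 is assumed, $z=1+w$ and $x=z\kappa$. Positive constants $c,C$ may change from line to line. They do not depend on $w$, $\beta$, $t$, or the number $K$ introduced in Section 3.

Note that $-g'(w)$ is the variance of $\pi_w$. By Stein's (1981) identity, $R_\pi(\beta)=E\hat R(w)$, where
$$\hat R(w)=p+2wg^2-2pg-4wg'.$$

**Lemma 2.1.**

1. For each $\delta\in(0,q)$, we have $m(w)\le Cz^{-q+\delta}$ and
$$
c\min(x,1/x)^\delta\le\frac{\kappa(1-\kappa)^{1-b}\pi_w(\kappa)}{x^qe^{-x}}\le C\max(x,1/x)^\delta .\tag{2.1}
$$
2. We have $\int e^{3x/4}\pi_w(\kappa)\,d\kappa\le C$. In particular, $g\le C/z$ and $-g'\le C/z^2$.
3. If $a<p/2-2$ and $\hat R\le p$ everywhere, then A.3 holds. If A.3 holds, then $R_\pi(\beta)\le p-c/(1+\|\beta\|^2)$.

*Proof.* [Parts 1 and 2] Potter's bounds (Bingham, Goldie and Teugels, 1987, Theorem 1.5.6) state that $h(\kappa)/h(1/z)$ lies between $c\min(x,1/x)^\delta$ and $C\max(x,1/x)^\delta$. Write
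$$
\frac{z^qm(w)}{h(1/z)}=\int_0^z x^{q-1}e^{-x+x/z}\Big(1-\frac xz\Big)^{b-1}\frac{h(x/z)}{h(1/z)}\,dx .
$$
As $z\to\infty$, the integral over $x\le z/2$ tends to $\Gamma(q)$ by dominated convergence. The rest is $O(z^{q+\delta}e^{-z/2})$. The left side is continuous and positive, so it is bounded away from $0$ and $\infty$. Together with Potter's bounds, this gives Part 1.

The same split, with the extra factor $e^{3x/4}$, gives Part 2. It also shows that the posterior moments of $x$ converge to those of $\mathrm{Gamma}(q)$.

[Part 3] It follows that $z\{\hat R(w)-p\}$ is bounded and tends to $2q(q+2-p)$, which is negative when $a<p/2-2$. Thus $\hat R<p$ for large $w$, which proves the first claim. It also follows that
$$\|\beta\|^2\{R_\pi(\beta)-p\}\to4q(q+2-p)\qquad(\|\beta\|\to\infty).$$
Since $R_\pi$ is continuous, the second claim follows. ∎

Next we describe the law of $\kappa_t$. Put $\xi_0=\kappa_0$ and $U_0=1$, and call $W(\xi_i)/U_i$ the *priority* of $\xi_i$. Let $\xi_t^*$ be the point of highest priority among $\xi_0,\dots,\xi_t$. Define
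$$
\Lambda(s)=E_Q(1-sW)_+,\qquad s_0=1/W(\kappa_0),\qquad \lambda_0=\Lambda(s_0),\qquad s_*=\min(1/W,s_0).
$$
Thus $\lambda_0$ is the probability of a rejection at $\kappa_0$.

**Lemma 2.2.** On any state space, for any proposal law $Q$ and any positive weight function $W$, the variables $\kappa_t$ and $\xi_t^*$ have the same law. This law is
$$
\lambda_0^t\,\delta_{\kappa_0}(d\kappa)+W\,T(s_*)\,Q(d\kappa),\qquad T(s)=t\int_0^s\Lambda(u)^{t-1}du .\tag{2.2}
$$

Formula (2.2) is due to Smith and Tierney (1996). The selection rule is that of sequential Poisson, or priority, sampling (Ohlsson, 1998; Duffield, Lund and Thorup, 2007). We include a proof because we use the link between the two.

*Proof.* For $i\ge1$, the joint law of $\xi_i$ and its priority $v$ is $Wv^{-2}1(W<v)\,dQ\,dv$. Hence, given that the highest priority up to time $t$ equals $v$ and does not belong to $\xi_0$, the point $\xi_t^*$ has law $\Pi_v\propto W1(W<v)Q$. Under the same conditioning, $\xi_{t+1}^*$ has law
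$$
\min(1,W/v)\,Q+\Lambda(1/v)\,\Pi_v=1(W\ge v)\,Q+Q(W<v)\,\Pi_v .
$$

One step of (1.1) from $\Pi_v$ gives the same law. Indeed, a proposal with $W\ge v$ is always accepted. Given a proposal with $W<v$, the step is a Metropolis–Hastings step with target $\Pi_v$, and so preserves $\Pi_v$.

If the highest priority belongs to $\xi_0$, the two updates agree by definition. Induction on $t$ proves the equality in law. A proposal has priority below $v$ with probability $\Lambda(1/v)$, so integrating over $s=1/v$ gives (2.2). ∎

Our first consequence compares (1.2) with the self-normalized importance sampling estimate
$$
\tilde\kappa=\frac{\sum_{i=1}^N\xi_iW(\xi_i)}{\sum_{i=1}^NW(\xi_i)} .
$$

**Lemma 2.3.** Fix $w$, $N\ge1$ and $0\le B\le N$. Let $\mathcal F$ be generated by the order statistics of $\xi_1,\dots,\xi_N$. Then
$$E[\hat\kappa\mid\mathcal F]\ge\kappa_0\tilde\kappa/6,\qquad\text{and hence}\qquad E\tilde\kappa^2\le36\kappa_0^{-2}E\hat\kappa^2 .$$

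*Proof.* Given $\mathcal F$, the chain meets $N$ fixed points in uniformly random order. Label them $1,\dots,N$, call their weights $W_1,\dots,W_N$, and put $S=\sum_{i=1}^NW_i$. Give $\kappa_0$ the label $0$ and call its weight $W_0$.

If $W_0>2S$, all proposals are rejected with probability $\prod_i(1-W_i/W_0)\ge1/2$. Then $E[\hat\kappa\mid\mathcal F]\ge\kappa_0/2$, which suffices because $\tilde\kappa\le1$.

Suppose that $W_0\le2S$, and fix $t\le N$. We first show that the equality in law of Lemma 2.2 persists for a random order. Apply that lemma on the space of labels, with proposal probabilities $\theta_1,\dots,\theta_N$. Expand the probabilities of $\{\kappa_t=j\}$ and $\{\xi_t^*=j\}$ over all sequences of $N$ proposals. This gives two homogeneous polynomials of degree $N$ in $\theta$. They agree on the simplex, so they are identical. Their coefficients of $\theta_1\cdots\theta_N$, divided by $N!$, are the corresponding probabilities under a uniformly random order.

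Now attach the uniform variables to the labels. Label $j\ge1$ is among the first $t$ with probability $t/N$. Independently, it has the highest of all $N+1$ priorities with probability
$$
W_j\int_0^{1/\max(W_j,W_0)}\prod_{i\ne0,j}(1-sW_i)_+\,ds\ \ge\ W_j\int_0^{1/(2S)}(1-sS)\,ds=\frac{3W_j}{8S}.
$$
Therefore $E[\kappa_t\mid\mathcal F]\ge3t\tilde\kappa/(8N)$. The average of $t/N$ over $B\le t\le N$ is at least $1/2$, and $3/16>1/6$. This proves the first inequality, and Jensen's inequality gives the second. ∎

The second consequence is a one-sided version, for the chain, of the identity between $-g'$ and the posterior variance.

**Lemma 2.4.** Suppose that $\psi$ and $\kappa_0$ do not depend on $w$. For $t\ge2$, the function $g_t(w)=E\kappa_t$ is $t$-Lipschitz, and for almost every $w$,
$$
-g_t'(w)\le E\{\kappa_t-g(w)\}^2+3t\lambda_0^{t-1}.
$$

*Proof.* Each acceptance probability is $1$-Lipschitz in $w$. Coupling two chains through the same $(\xi_i,U_i)$ gives the Lipschitz claim.

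The sets $\{\kappa\ne\kappa_0:W(\kappa)=W(\kappa_0)\}$ are disjoint for different $w$. Hence $Q(s_0W=1)=0$ for all but countably many $w$. Fix such a $w$, and put
$$\eta=\kappa-g(w),\qquad \eta_0=\kappa_0-g(w),\qquad J(s)=E_Q[\eta W;\,sW<1].$$
Then $\partial_wW=-\eta W$, and $\partial_w\Lambda(s)=sJ(s)$ for almost every $s$. Also
$$
\partial_w\lambda_0=E_Q[(\eta-\eta_0)s_0W;\,s_0W<1],\qquad 
\partial_ws_*=\begin{cases}\eta/W&\text{if }s_0W>1,\\ \eta_0s_0&\text{if }s_0W<1.\end{cases}
$$

The law (2.2) has total mass one, so $g_t'$ is the integral of $\eta$ against its derivative. Differentiation under $E_Q$ is allowed: $Ws_*\le1$ and $\Lambda(s)$ is $1$-Lipschitz in $w$, so $WT(s_*)$ is Lipschitz in $w$ uniformly in $\kappa$. Using Fubini's theorem for the last term, we obtain
$$
\begin{aligned}
g_t'={}&-E_Q[\eta^2WT(s_*)]+t\lambda_0^{t-1}E_Q[\eta_0(2\eta-\eta_0)s_0W;\,s_0W<1]\\
&+tE_Q[\eta^2\Lambda(1/W)^{t-1};\,s_0W>1]+t(t-1)\int_0^{s_0}\Lambda(s)^{t-2}sJ(s)^2ds .
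\end{aligned}
$$
The first term is at least $-E(\kappa_t-g)^2$ by (2.2). The second is at least $-3t\lambda_0^{t-1}$. The last two are non-negative. ∎

## 3. Minimaxity

Our lower bound covers every proposal. For the upper bound we use proposals of the form
$$
\psi(\kappa)\propto\frac{(1-\kappa)^{\tilde b-1}}{\kappa L(1/\kappa)},\qquad 0<\tilde b\le b .\tag{3.1}
$$
Here $L$ is locally Lipschitz on $[1,\infty)$ and, for some $\alpha\in(0,q)$,
$$
L(1)=1,\qquad 0\le uL'(u)\le\alpha L(u)\ \text{ a.e.},\qquad \int_1^\infty\frac{du}{uL(u)}<\infty .\tag{3.2}
$$

**Theorem 3.1.** Assume A.1 and A.2. Suppose that (1.2) is minimax, or merely that $\sup_\beta\|\beta\|^2\{R(\beta)-p\}<\infty$.

1. We have
$$\int_1^\infty\frac{dw}{w\,n(w)}<\infty .$$
2. If $\psi$ satisfies (3.1) and (3.2), then $\limsup_{w\to\infty}n(w)/L(w)>0$.

The same holds for the importance sampling estimator $(1-\tilde\kappa)y$.

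The idea is that the sum of the unnormalized importance weights must decay polynomially in $w$ unless $n$ is very large. A bound on the risk prevents this decay from being concentrated on a few dyadic scales of $w$. On the remaining scales, appreciable decay needs a proposal of order $1/w$. A single law $Q$ must supply such proposals on a positive fraction of all scales. The resulting summability condition resembles Kraft's inequality in the universal coding of integers (Elias, 1975).

The risk enters only through the following identity, which goes back to Efron and Morris (1973). It follows by conditioning on $y$, since the posterior mean is $(1-1/\sigma)y$.

**Lemma 3.1.** Let $\beta\sim N_p(0,(\sigma-1)I_p)$ with $\sigma>1$, so that $w/\sigma\sim\mathrm{Gamma}(p/2)$. Then
$$
E R(\beta)=p-p/\sigma+E[2w(\hat\kappa-1/\sigma)^2].
$$

*Proof of Theorem 3.1.* Use the same proposals and the same function $N(\cdot)$ for all $w$. Let $\zeta$ be uniform on $[1,2]$ and independent of them. For $j\ge0$, put
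$$
w_j=2^j\zeta,\qquad X_j=w_j\tilde\kappa(w_j),\qquad n_j=n(2^{j+1}).
$$

[A bound on the second moment] In Lemma 3.1 we have $E\|\beta\|^{-2}=1/\{(p-2)(\sigma-1)\}$. The hypothesis therefore gives $E[w\hat\kappa^2]\le C/\sigma$ for $\sigma\ge2$. By Lemma 2.3, the same bound holds for $\tilde\kappa$. For the importance sampling estimator it holds directly.

Take $\sigma=2^{j+1}$. The gamma density is bounded below on $[1/2,1]$, so
$$
EX_j^2\le C_0\qquad\text{for all }j\ge0 .\tag{3.3}
$$

[The decay of the total weight] Define
$$
\omega_i(w)=\frac{\xi_i^{p/2}e^{-w\xi_i}\pi(\xi_i)}{\psi(\xi_i)},\qquad S(w)=\sum_{i=1}^{N(w)}\omega_i(w),\qquad 
D_j=-\log\sum_{i=1}^{N(w_j)}\frac{\omega_i(w_j)}{S(w_j)}e^{-w_j\xi_i}.
$$
Jensen's inequality gives $0\le D_j\le X_j$. Since $N$ is non-decreasing and $w_{j+1}=2w_j$, we have $S(w_{j+1})\ge S(w_j)e^{-D_j}$. Hence
$$\sum_{j<k}D_j\ge\log S(w_0)-\log S(w_k).$$

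Fix $\gamma>0$, and consider an integer $k$ with
$$
n_k\,m(2^k)\le2^{-\gamma k}.\tag{3.4}
$$
Then $ES(w_k)\le2^{-\gamma k}$, so $S(w_k)\le4\cdot2^{-\gamma k}$ with probability at least $3/4$. Also $S(w_0)\ge\omega_1(2)\ge c$ with probability at least $3/4$, for a suitable $c>0$. The $D_j$ are non-negative, so every sufficiently large $k$ satisfying (3.4) has
$$
\sum_{j<k}ED_j\ge\tfrac12(\gamma k\log2-C)\ge\gamma k/3 .\tag{3.5}
$$

[Decay needs a proposal at the right scale] For $\epsilon\in(0,1)$, let $I_j=[\epsilon2^{-j-1},\,2^{-j}/\epsilon]$. Let $\mathcal E_j$ be the event that $\xi_i\in I_j$ for some $1\le i\le N(w_j)$. Then
$$
P_j:=P(\mathcal E_j)\le n_jQ(I_j).\tag{3.6}
$$

Outside $\mathcal E_j$, each of these proposals has either $w_j\xi_i<\epsilon$ or $w_j\xi_i>1/\epsilon$. Those of the second kind carry a fraction at most $\epsilon X_j$ of $S(w_j)$. If $\epsilon X_j\le1/2$, it follows that
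$$D_j\le\epsilon-\log(1-\epsilon X_j)\le\epsilon+2\epsilon X_j .$$
If $\epsilon X_j>1/2$, then $D_j\le X_j\le2\epsilon X_j^2$. In all cases,
$$
D_j\le\epsilon(1+2X_j+2X_j^2)+X_j1(\mathcal E_j).
$$

By (3.3), we can fix $\epsilon$ so that $ED_j\le\gamma/6+(C_0P_j)^{1/2}$ for all $j$. Now (3.5) and the Cauchy–Schwarz inequality give
$$
\sum_{j<k}P_j\ge\theta k,\qquad \theta=\frac{\gamma^2}{36C_0},\tag{3.7}
$$
for every $k\ge k_0$ satisfying (3.4), where $k_0\ge1$ is a constant.

[Part 1] Take $\gamma=q/2$, and let $\mathcal K$ be the set of $k\ge k_0$ satisfying (3.4). If $k\ge k_0$ is not in $\mathcal K$, Part 1 of Lemma 2.1 gives $1/n_k\le C2^{-qk/4}$. These terms have a finite sum.

Let $u>0$. If $k\in\mathcal K$ and $n_k<u$, then (3.7) and the monotonicity of $n_j$ give $\theta k\le\sum_jP_j1(n_j<u)$. Therefore
$$
\#\{k\in\mathcal K:n_k<u\}\le\theta^{-1}\sum_jP_j1(n_j<u).
$$
Integrating against $u^{-2}du$ and using (3.6), we get
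$$
\sum_{k\in\mathcal K}\frac1{n_k}\le\frac1\theta\sum_j\frac{P_j}{n_j}\le\frac1\theta\sum_jQ(I_j).
$$
The last sum is finite, because each point lies in a bounded number of the intervals $I_j$. Thus $\sum_k1/n_k<\infty$, which is equivalent to Part 1.

[Part 2] Suppose that $n(w)=o(L(w))$. Since $L(u)\le u^\alpha$, condition (3.4) holds for all large $k$ with $\gamma=(q-\alpha)/2$. By (3.1) and (3.2), $Q(I_j)\le C/L(2^{j+1})$ for large $j$. Then (3.6) gives $P_j\to0$, contradicting (3.7). ∎

The next theorem shows that order $L(w)$ steps are enough.

**Theorem 3.2.** Assume A.1. Let $\psi$ satisfy (3.1) and (3.2), and fix $\kappa_0\in(0,1)$. With an independent variable $V$, uniform on $(0,1)$, set
$$
M=\lfloor KL(1+w)+V\rfloor,\qquad B=M+1,\qquad N=2M .
$$
Then, for all sufficiently large $K$ and all $\beta$,
$$
R(\beta)\le R_\pi(\beta)+\frac{C}{K(1+\|\beta\|^2)} .\tag{3.8}
$$
If $L(u)\ge u^{1/2}$ for all $u$, this also holds with $V=0$. Under A.3, the estimator (1.2) is therefore minimax for all sufficiently large $K$.

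*Proof.* Write $L_z=L(z)$ and $\nu=KL_z$, with $K\ge2$. Then $M\in\{\lfloor\nu\rfloor,\lfloor\nu\rfloor+1\}$, and every index $t$ used in (1.2) lies in $[\nu,3\nu]$. We consider only such $t$.

[Bounds on the weights] By (3.2), $L(1/\kappa)/L_z$ lies between $1$ and $x^{-\alpha}$. Apply (2.1) with $\delta<q-\alpha$. Since $\tilde b\le b$,
$$
W\le C_1L_ze^{-3x/4}\ \text{ everywhere},\qquad W\ge c_1L_ze^{-x}\ \text{ for }1\le x\le z/2 .\tag{3.9}
$$
For $2\le r\le z$, let $A_r=\{\kappa:1\le x\le r/2\}$. On this set $L(1/\kappa)\le L_z$ and $\kappa\le1/2$, so
$$
Q(A_r)\ge c_2\log(r/2)/L_z .\tag{3.10}
$$

[The tail of $\kappa_t$] Choose $r_0\ge4$ such that $C_1e^{-3r/4}<c_1e^{-r/2}$ for all $r\ge r_0$. Let $r_0\le r\le z$ and $v=c_1L_ze^{-r/2}$. Points of $A_r$ have weight at least $v$, and points with $x\ge r$ have weight below $v$.

Suppose that one of the first $t$ proposals falls in $A_r$. Then $z\xi_t^*\ge r$ is possible only if some proposal has both $x\ge r$ and priority at least $v$. For a given proposal, this has probability at most $E_Q[W;x\ge r]/v$. Lemma 2.2, Part 2 of Lemma 2.1 and (3.10) now give
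$$
P(z\kappa_t\ge r)\le(r/2)^{-c_2K}+CKe^{-r/4}.
$$
For $r>z$ the probability is zero. Hence, once $c_2K\ge5$,
$$
E(z\kappa_t)^4\le CK .\tag{3.11}
$$

[The starting point] If $z\kappa_0\ge r_0$, every proposal in $A_{z\kappa_0}$ is accepted from $\kappa_0$. Thus $\lambda_0\le(z\kappa_0/2)^{-c_2/L_z}$ in this case. For every $z$, (3.9) and $E_QW=1$ give $\lambda_0\le1-1/(C_1L_z)$. Together these imply $\lambda_0\le(2z)^{-c/L_z}$. For large $K$, therefore,
$$
t\lambda_0^{t-1}\le3Kz^\alpha(2z)^{-cK/2}\le\frac C{Kz^2}.\tag{3.12}
$$

[Bias and mean squared error] We use the standard minorization for (1.1) (Mengersen and Tweedie, 1996). Put $W^*=C_1L_z$, and say that step $i$ regenerates if $U_i\le W(\xi_i)/W^*$. This has probability $1/W^*$. The proposal is then accepted from any state and has conditional law $\pi_w$.

Let $\mathcal R$ be the event of a regeneration by step $\lceil\nu\rceil$. Then $P(\mathcal R^c)\le e^{-K/C_1}$. Given $\mathcal R$, the chain is stationary from that step onward. By (3.11), the bound $g\le C/z$ and the Cauchy–Schwarz inequality,
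$$
E[\,|\kappa_t-g|^j;\mathcal R^c]\le\frac C{Kz^j},\qquad j=1,2 .\tag{3.13}
$$
In particular, $E(\kappa_t-g)^2\le-g'+C/(Kz^2)$. Put $\Delta_t=g_t-g$. From (3.12), (3.13) and Lemma 2.4,
$$
|\Delta_t|\le\frac C{Kz},\qquad -\Delta_t'\le\frac C{Kz^2}\quad\text{a.e.}\tag{3.14}
$$

The transition kernel is a mixture of an exact draw from $\pi_w$, with weight $1/W^*$, and a kernel preserving $\pi_w$. Its stationary correlations at lag $j$ are thus at most $(1-1/W^*)^j$. A stationary average of $M$ terms therefore has variance at most $2W^*(-g')/M$. Combining this with (3.13) and Part 2 of Lemma 2.1,
$$
\tau(w):=E(\hat\kappa-g)^2\le\frac C{Kz^2}.\tag{3.15}
$$

[The change of the run length] Let $\bar\Delta_k=k^{-1}\sum_{t=k+1}^{2k}\Delta_t$. For $k=\lfloor\nu\rfloor$, (3.14) gives
$$
|\bar\Delta_{k+1}-\bar\Delta_k|=\frac{|\Delta_{2k+1}+\Delta_{2k+2}-\Delta_{k+1}-\bar\Delta_k|}{k+1}\le\frac C{Kz\nu}.\tag{3.16}
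$$
With uniform $V$, the bias $\Delta(w)=E\hat\kappa-g$ equals $\bar\Delta_k+(\nu-k)(\bar\Delta_{k+1}-\bar\Delta_k)$. By Lemma 2.4, it is locally Lipschitz with a polynomially bounded derivative. Since $0\le\nu'\le\alpha\nu/z$, (3.14) and (3.16) give
$$
|\Delta|\le\frac C{Kz},\qquad -\Delta'\le\frac C{Kz^2}\quad\text{a.e.}\tag{3.17}
$$

[The risk] Expand the loss around the Bayes estimator and apply Stein's identity:
$$
\begin{aligned}
R(\beta)-R_\pi(\beta)&=E[-2\Delta\,y^\top(y-\beta)+4wg\Delta+2w\tau]\\
&=E[-2p\Delta-4w\Delta'+4wg\Delta+2w\tau].
\end{aligned}\tag{3.18}
$$
By (3.15) and (3.17), this is at most $(C/K)Ez^{-1}$. Splitting at $\|y\|=\|\beta\|/2$ shows that $Ez^{-j}\le C(1+\|\beta\|^2)^{-j}$ for $j=1,2$. This proves (3.8).

Now let $V=0$ and $L(u)\ge u^{1/2}$. The bound (3.15) still holds. By (3.16), the bias differs from $\Delta$ by at most $C/(Kz^{3/2})$. In the first line of (3.18), this adds at most
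$$\frac CK\,E\Big[\frac{1+\|y-\beta\|}z\Big]\le\frac C{K(1+\|\beta\|^2)} .$$
Hence (3.8) holds again. The claim on minimaxity follows from Part 3 of Lemma 2.1. ∎

The two theorems combine into an exact test.

**Corollary 3.1.** Assume A.1 and A.3, and let $f:[0,\infty)\to[1,\infty)$ be non-decreasing. The following are equivalent.

1. Some sampler satisfying A.2, with $n(w)\le f(w)$ for all large $w$, has a minimax output (1.2).
2. $\int_1^\infty dw/\{wf(w)\}<\infty$.

*Proof.* Theorem 3.1 shows that the first statement implies the second. For the converse, by Theorem 3.2 it suffices to find $L$ satisfying (3.2) with $L(1+w)=o(f(w))$.

The function $\varphi(u)=1/f(u-1)$ decreases to zero and is integrable against $du/u$ on $[1,\infty)$. Choose $0<\epsilon_j\le2^{-j}$ with $\int_1^\infty\min(\varphi,\epsilon_j)\,du/u\le2^{-j}$, and put $\varphi_1=\sum_{j\ge1}\min(\varphi,\epsilon_j)$. Then $\varphi_1$ is non-increasing and integrable against $du/u$, and $\varphi_1/\varphi\to\infty$.

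With $\alpha=q/2$, define
$$
\ell(u)=u^{-\alpha}\Big\{\varphi_1(1)+\alpha\int_1^uv^{\alpha-1}\varphi_1(v)\,dv\Big\}.
$$
Then $\ell\ge\varphi_1$, and $u\ell'=\alpha(\varphi_1-\ell)$ lies in $[-\alpha\ell,0]$. By Fubini's theorem, $\int_1^\infty\ell\,du/u<\infty$. Take $L=\ell(1)/\ell$. ∎

## 4. Choices of the proposal and the run length

Maruyama and Matsuda (2024, proof of Theorem 1.1) show that $\hat R\le p$ for the first prior below. Maruyama and Matsuda (2023, proof of Theorem 3.1 and Section 4) show it for the other two, which they use in their simulations. By Lemma 2.1, all three satisfy A.3.

- **Half-Cauchy prior**, $p\ge7$: $a=b=1/2$ and $h\equiv1$.
- **Symmetric variant**, $p\ge7$: $h\equiv1$ and $a=b=a_*=\{4-3p+\sqrt{9p^2-8p+48}\}/4$.
- **Log-adjusted prior**, $p\ge5$: $a=0$, $b=(5p+4)/(6p)$ and $h(\kappa)=\{1+\frac{p-4}{16}\log(1/\kappa)\}^{-2}$.

### 4.1. Beta proposal

**Corollary 4.1.** Assume A.1. Let $\kappa_0=1/2$ and $Q=\mathrm{Beta}(\tilde a,1/2)$, where $\tilde a=\max(a,1/2)$.

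1. If A.2 holds and (1.2) is minimax, then
$$
n(w)\ge\frac14\Big(\frac w{2p+4}\Big)^{\tilde a}\qquad\text{for all }w>4p+8 .
$$
2. Suppose that A.3 holds, $b\ge1/2$ and $\tilde a<q$. Let $M=\lfloor K(1+w)^{\tilde a}\rfloor$. For all sufficiently large $K$, running $2M$ steps and averaging the last $M$ gives a minimax estimator.

*Proof.* [Part 1] Fix $w_*>4p+8$, and put $\sigma=w_*/(p/2+1)>8$. Let $\tilde E$ denote expectation when $w/\sigma\sim\mathrm{Gamma}(p/2+1)$. Lemma 3.1 and minimaxity give $\tilde E(\hat\kappa-1/\sigma)^2\le\sigma^{-2}$, and hence $\tilde E\hat\kappa^2\le4\sigma^{-2}$. Thus $\hat\kappa\le4/\sigma$ with probability at least $3/4$.

The median of a gamma law is below its mean, so $w\le w_*$ with probability at least $1/2$. Both events therefore occur with probability at least $1/4$. Since $4/\sigma<\kappa_0$, they force one of the first $N(w_*)$ proposals to be at most $4/\sigma$. As $Q$ is stochastically larger than $\mathrm{Beta}(\tilde a,1)$,
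$$1/4\le n(w_*)\,Q((0,4/\sigma])\le n(w_*)(4/\sigma)^{\tilde a}.$$

[Part 2] Apply Theorem 3.2 with $L(u)=u^{\tilde a}$, $\tilde b=1/2$ and $V=0$. ∎

The sampler of Maruyama and Matsuda (2023) thus needs exactly order $\|y\|$ steps under the half-Cauchy and log-adjusted priors. Under the symmetric variant it needs order $\|y\|^{2a_*}$ steps, with $2a_*\approx1.73$ for $p=10$. These are statements about large $\|y\|$. They cast no doubt on the simulations in that paper, where $\|\beta\|\le10$.

### 4.2. Log-adjusted proposal

The log-adjusted prior is itself of the form (3.1), with $L(u)=\{1+\frac{p-4}{16}\log u\}^2$ and $\alpha=(p-4)/8<q$. By Theorem 3.2, proposing from this prior reduces its run length from order $\|y\|$ to order $(\log\|y\|)^2$. By Part 2 of Theorem 3.1, no smaller order works for this proposal.

More generally, assume A.1 and A.3. For $\epsilon>0$ and $0<c<q/(2+\epsilon)$, the function
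$$
L(u)=(1+c\log u)\{1+\log(1+c\log u)\}^{1+\epsilon}
$$
satisfies (3.2). Hence order $\log\|y\|\,(\log\log\|y\|)^{1+\epsilon}$ steps suffice. By Part 1 of Theorem 3.1, no sampler satisfying A.2 is minimax with $O(\log\|y\|\,\log\log\|y\|)$ expected steps.

The integral in (3.2) is finite exactly when (3.1) can be normalized. So the boundary between proper and improper densities, which motivated the log-adjusted prior, is also the boundary between attainable and unattainable run lengths.

### 4.3. Proposals that depend on the data

Assume A.1 and A.3. If the proposal may depend on $y$, a bounded expected number of proposals is enough. Let $\xi\sim\mathrm{Beta}(\tilde a,\tilde b)$ with $0<\tilde a<q$ and $0<\tilde b\le b$, and propose $\kappa=\xi/\{\xi+z(1-\xi)\}$. Up to a constant not depending on $w$, its density is
$$
z^{\tilde a}\kappa^{\tilde a-1}(1-\kappa)^{\tilde b-1}(1+w\kappa)^{-\tilde a-\tilde b}.
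$$
By (2.1) with $\delta<q-\tilde a$, the ratio of $\pi_w$ to this density is bounded uniformly in $w$ and $\kappa$. Rejection sampling then produces exact posterior draws with a bounded expected number of proposals.

For the average of $K$ such draws, $\Delta=0$ and $\tau\le C/(Kz^2)$ in (3.18). The resulting estimator is therefore minimax for all sufficiently large $K$.

## References

Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.

Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* **28** 1099–1135.

Duffield, N., Lund, C. and Thorup, M. (2007). Priority sampling for estimation of arbitrary subset sums. *J. ACM* **54**, Article 32.

Efron, B. and Morris, C. (1973). Stein's estimation rule and its competitors: an empirical Bayes approach. *J. Amer. Statist. Assoc.* **68** 117–130.

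Elias, P. (1975). Universal codeword sets and representations of the integers. *IEEE Trans. Inform. Theory* **21** 194–203.

Fourdrinier, D., Strawderman, W. E. and Wells, M. T. (1998). On the construction of Bayes minimax estimators. *Ann. Statist.* **26** 660–671.

Liu, J. S. (1996). Metropolized independent sampling with comparisons to rejection sampling and importance sampling. *Stat. Comput.* **6** 113–119.

Maruyama, Y. (1998). A unified and broadened class of admissible minimax estimators of a multivariate normal mean. *J. Multivariate Anal.* **64** 196–205.

Maruyama, Y. and Matsuda, T. (2023). Minimaxity under half-Cauchy type priors. arXiv:2308.09339.

Maruyama, Y. and Matsuda, T. (2024). Minimaxity under the half-Cauchy prior. arXiv:2406.08892.

Mengersen, K. L. and Tweedie, R. L. (1996). Rates of convergence of the Hastings and Metropolis algorithms. *Ann. Statist.* **24** 101–121.

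Ohlsson, E. (1998). Sequential Poisson sampling. *J. Off. Stat.* **14** 149–162.

Polson, N. G. and Scott, J. G. (2012). On the half-Cauchy prior for a global scale parameter. *Bayesian Anal.* **7** 887–902.

Smith, R. L. and Tierney, L. (1996). Exact transition probabilities for the independence Metropolis sampler. Technical report.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9** 1135–1151.

Strawderman, W. E. (1971). Proper Bayes minimax estimators of the multivariate normal mean. *Ann. Math. Statist.* **42** 385–388.

Wang, G. (2022). Exact convergence analysis of the independent Metropolis–Hastings algorithms. *Bernoulli* **28** 2012–2033.
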